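# How Much Luck Does It Take to Make Comvivors? Outcome Uncertainty and the Compliers-Defiers Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

With a binary instrument and treatment, the outcome distributions estimated by IV belong to a subgroup of compliers as large as the first stage exactly when the compliers-defiers (CD) condition holds. In general, data can refute CD but cannot confirm it. This paper shows that they can confirm it if subjects are known to be sufficiently uncertain about their own outcomes. Fix the set of forecasts that subjects may hold, and leave their choices unrestricted. Call this model safe if CD holds whenever the data are compatible with its no-defiers version. One inequality characterizes safety, provided forecasts of the two potential outcomes can be combined freely, and either shocks are independent or mixtures are identified. It yields a sharp odds-ratio threshold of $3+2\sqrt2$ for independent shocks, and an exact threshold for Gaussian shocks. In a Roy model with Gaussian shocks of equal variance and nonnegative correlation, selection on levels can be unrestricted. That model is safe if expected gains span at most 0.3 standard deviations of the unexpected gain, and unsafe if they may span 1.6. Finally, under a bound on odds ratios, I find the exact share of defiers up to which CD is equivalent to Kitagawa's inequalities.

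## 1 Introduction

The LATE theorem of Imbens & Angrist (1994) assumes that nobody defies the instrument. De Chaisemartin (2013) shows that defiers can be allowed if some compliers match them in number and in the distribution of each potential outcome. Under this compliers-defiers (CD) condition, IV recovers average and quantile effects for the other compliers, whom he calls comvivors.

CD lies between two simpler conditions. The stronger one, MC, has compliers outnumber defiers at each value of $(Y_0,Y_1)$. The weaker one, WMC, asks the same at each value of $Y_0$ and at each value of $Y_1$. WMC is equivalent to the inequalities tested by Kitagawa (2015), but it does not imply CD. De Chaisemartin addresses this gap with a uniform prior over data generating processes (DGPs). He gives structural models for MC and WMC, and notes the difficulty of giving one for CD.

This paper asks how much subjects must *know* for the gap between WMC and CD to open. A worker who enrolls in training does not know which job offers she will get. Parents who consider a third child do not know how their careers will unfold. Such subjects sort into compliers and defiers on their forecasts, and luck then scatters them over the values of $(Y_0,Y_1)$. With enough luck, compliers might always contain a copy of the defiers. One might expect the required amount to grow without bound as defiers become almost as numerous as compliers. For MC it does. For CD, a fixed amount is enough.

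I fix the set of forecasts that subjects may hold, and impose nothing on how they choose. The model is *safe* if CD holds whenever the data could have been generated in that model without defiers. There are three main results.

First, suppose that any forecast of $Y_0$ can be combined with any forecast of $Y_1$, and that either shocks are independent or mixtures of forecasts are identified. The model is then safe if and only if no two forecasts $H,H'$ satisfy $H(A\times B)+H'(A^c\times B^c)>1$ for some events $A,B$. For instance, a binary outcome with independent shocks is safe if every subject's success probabilities lie between 0.3 and 0.7.

Second, in an additive Roy model with independent shocks whose characteristic functions never vanish, only the spread of expected *gains* matters. Subjects may know arbitrarily much about the level of their outcomes. I determine the largest safe spread up to a factor of five.

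Third, suppose that the researcher only bounds by $\Gamma$ the odds ratio of each potential outcome between defiers and compliers, the latter conditionally on their other potential outcome. For $\Gamma\le5$, CD is equivalent to WMC as soon as the first stage is at least $P(F)(\Gamma-1)^2/\Gamma$, where $P(F)$ is the share of defiers. This bound is exact, and I give the exact bound for every $\Gamma$.

These guarantees have a price. In a safe model, comvivors may be singled out by their luck, and IV can be negative although every subject expects to gain.

The closest related paper is de Chaisemartin (2017). It uses a version of CD that matches only average effects, and gives sufficient conditions that restrict the effects of defiers relative to those of compliers or to the Wald ratio. Small et al. (2017), Dahl et al. (2023) and Tchetgen Tchetgen (2024) restrict how the numbers of compliers and defiers vary across strata of confounders or outcomes. Noack (2021), Picchetti (2026) and Tian et al. (2026) bound the effect for all compliers as a function of the share of defiers. My first two results allow any joint distribution of types and forecasts that passes a check on observables. It is well known that monotonicity is not needed for mean effects when there is no selection on gains (Heckman et al. 2006). The second result extends a LATE interpretation, for distributions as well as means, to a positive amount of such selection.

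Several ingredients are borrowed. The separation of forecasts from shocks follows Cunha et al. (2005), and the use of odds ratios follows Rosenbaum & Rubin (1983). The proofs start from a theorem of Kellerer (1961) and Strassen (1965). The same kind of criterion is used to study coherent beliefs by Dawid et al. (1995) and Arieli et al. (2021). The Gaussian results use inequalities of Borell (1985) and Ehrhard (1983).

Section 2 defines safe models, and Section 3 characterizes them. Section 4 treats the Roy model, and Section 5 treats Kitagawa's inequalities. Section 6 asks who the comvivors are. Proofs are in the appendix.

## 2 Framework and assumptions

The instrument $Z$ and the potential treatments $D_0,D_1$ are binary. The potential outcomes $Y_0,Y_1$ take values in a Polish space. We observe $Z$, $D=D_Z$ and $Y=Y_D$. Compliers are $C=\{D_1>D_0\}$ and defiers are $F=\{D_1<D_0\}$. All sets are Borel. The following assumption is maintained throughout.

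**Assumption 2.1** (Valid instrument) *$Z$ is independent of $(Y_0,Y_1,D_0,D_1)$, and $FS=P(D=1|Z=1)-P(D=1|Z=0)>0$.*

Define the signed measures of Imbens & Rubin (1997):
$$f_d(A)=\frac{P(Y\in A,D=d|Z=d)-P(Y\in A,D=d|Z=1-d)}{FS}.$$
Then $FS=P(C)-P(F)$, and
$$FS\cdot f_d(A)=P(Y_d\in A,C)-P(Y_d\in A,F).\tag{2.1}$$

The three conditions of de Chaisemartin (2013) can be written as follows.

- **MC:** $P((Y_0,Y_1)\in\cdot\,,F)\le P((Y_0,Y_1)\in\cdot\,,C)$.
- **CD:** some measure $g\le P((Y_0,Y_1)\in\cdot\,,C)$ has marginals $P(Y_0\in\cdot\,,F)$ and $P(Y_1\in\cdot\,,F)$.
- **WMC:** $P(Y_d\in\cdot\,,F)\le P(Y_d\in\cdot\,,C)$ for $d=0,1$.

He shows that MC implies CD, and that CD implies WMC. By (2.1), WMC says that $f_0,f_1\ge0$, which are Kitagawa's inequalities. His Theorem 3.1 states that CD holds if and only if some subgroup of compliers of size $FS$, possibly selected with a random device, has outcome distributions $f_0$ and $f_1$. For real integrable outcomes, the Wald ratio is then the average effect in that subgroup.

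I now describe what subjects know. A *model* consists of a set $\mathcal X\subseteq\mathcal X_0\times\mathcal X_1$ and a probability kernel $x=(x_0,x_1)\mapsto H_x$. The *forecast* $H_x$ is a distribution for $(Y_0,Y_1)$. Its marginal for $Y_d$ depends only on $x_d$, and is denoted $H^d_{x_d}$.

**Assumption 2.2** (The DGP belongs to the model) *There is a latent variable $X\in\mathcal X$ such that the distribution of $(Y_0,Y_1)$ given $(X,D_0,D_1)$ is $H_X$.*

The joint distribution of $(X,D_0,D_1)$ is arbitrary. Subjects may have any preferences, and the instrument may move each of them in either direction.

The data *pass the test* if there is a probability measure $\nu$ on $\mathcal X$ such that
$$f_d=\int H^d_{x_d}\,\nu(dx),\qquad d=0,1.\tag{2.2}$$
Given the model, this is a condition on observables.

**Lemma 2.1** *Under Assumption 2.2, the data pass the test if and only if they are also generated by a DGP that belongs to the model and has no defiers.*

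**Definition 2.1** *A model is* safe *if CD holds for every DGP that belongs to it and whose data pass the test.*

Under perfect foresight, $H_x$ is the point mass at $x$. Assumption 2.2 is then vacuous and (2.2) is WMC. Figure 5 of de Chaisemartin (2013) shows that this model is not safe.

Three properties of a model will be used. It is *rectangular* if $\mathcal X=\mathcal X_0\times\mathcal X_1$. It has *independent shocks* if $H_x=H^0_{x_0}\otimes H^1_{x_1}$, which still lets $Y_0$ and $Y_1$ be dependent through $X$. It has *identified mixtures* if, for each $d$, the map $\mu\mapsto\int H^d_{x_d}\mu(dx_d)$ is injective on finite measures. Mixtures are identified when $H_x$ is the law of $x+(\varepsilon_0,\varepsilon_1)$ and the characteristic function of each $\varepsilon_d$ never vanishes.

## 3 Which models are safe?

Call two forecasts $H_x$ and $H_{x'}$ *opposed* if, for some sets $A$ and $B$,
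$$H_x(A\times B)+H_{x'}(A^c\times B^c)>1.\tag{3.1}$$
For instance, one subject finds it more likely than not that she would work whether treated or not. Another finds it more likely than not that she would work in neither case.

**Theorem 3.1** *Suppose that the model is rectangular, and has independent shocks or identified mixtures. It is safe if and only if no two of its forecasts are opposed.*

The criterion involves neither the share of defiers nor the strength of the instrument.

To see the idea, suppose mixtures are identified. If the data pass the test, some compliers have the defiers' distribution of $X_0$, and some have their distribution of $X_1$. A complier in both groups can offset a defier directly. Those who belong to only one group come in equal numbers, and must be combined in pairs. Ruling out (3.1) is exactly what lets each pair supply the $Y_0$ of one member together with the $Y_1$ of the other.

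**Corollary 3.1** *Consider a rectangular model with independent shocks. Suppose that, for each $d$, each set $A$, and any two forecasts $Q,Q'$ of $Y_d$,*
$$Q(A)\,Q'(A^c)\le\Gamma\,Q'(A)\,Q(A^c).\tag{3.2}$$
*If $\Gamma\le3+2\sqrt2\approx5.83$, the model is safe. For every larger $\Gamma$, some such model with a binary outcome is not safe.*

Consider a binary outcome with independent shocks, and suppose that all success probabilities lie in $[1-2^{-1/2},2^{-1/2}]\approx[0.293,0.707]$. Then CD holds as soon as $f_0(\{1\})$ and $f_1(\{1\})$ lie in that interval too.

Luck can also come from measurement. Suppose a binary outcome is flipped with a probability between 0.293 and 0.5, independently across treatment states and of everything else. Then WMC for the true outcome implies CD for the recorded one.

The next corollary allows correlated shocks. Let $\Phi_\rho$ be the distribution function of two standard normal variables with correlation $\rho$.

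**Corollary 3.2** *Let $H_x$ be normal with mean $x$, standard deviations $\sigma_0,\sigma_1>0$, and correlation $\rho\in(-1,1)$. Let $\mathcal X$ be a product of closed intervals of lengths $L_0$ and $L_1$. The model is safe if and only if*
$$\Phi_{|\rho|}\left(\frac{L_0}{2\sigma_0},\frac{L_1}{2\sigma_1}\right)\le\frac12.$$

With independent shocks, equal variances and equal lengths, this reads $L\le2\Phi^{-1}(2^{-1/2})\,\sigma\approx1.09\,\sigma$.

## 4 A Roy model with unrestricted selection on levels

Corollary 3.2 bounds the differences between subjects' expected outcomes. In many applications these differences are large, which is why an instrument is needed. This section removes that bound.

Consider the *Roy model*
$$Y_d=X_d+\varepsilon_d,\qquad \mathcal X=\{x\in\mathbb R^2:|x_1-x_0-\tau|\le G/2\},\tag{4.1}$$
where $(\varepsilon_0,\varepsilon_1)$ has a given distribution and is independent of $(X,D_0,D_1)$. Expected gains $X_1-X_0$ lie in an interval of length $G$. Expected levels are arbitrary.

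With identified mixtures, the test has two parts. Deconvolving $f_0$ and $f_1$ must give probability distributions, and these must admit a coupling whose gains lie in the same interval.

This model contains opposed forecasts, because two subjects can expect very different levels. Nonetheless, it can be safe.

**Theorem 4.1** *Suppose that $\varepsilon_0$ and $\varepsilon_1$ are independent, with characteristic functions that never vanish. Call the model with the same shocks and $\mathcal X=[0,L]^2$ the square of side $L$.*

1. *If the square of side $5G/2$ is safe, the Roy model is safe.*
2. *If the Roy model is safe, the square of side $G/2$ is safe.*

The difficulty in the first point is that the two compliers to be paired may have distant levels. Because gains are bounded, this can happen only if every level in between holds enough compliers who need no partner. The proof uses them as intermediaries, and shows that they cover the cost of each step.

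Theorem 4.1 gives a positive safe $G$ for Gaussian shocks. It also does so for logistic, Laplace and Student shocks. Their log-densities are Lipschitz, so (3.2) holds with $\Gamma=3+2\sqrt2$ on a small enough square.

A shock common to both potential outcomes can be absorbed into the level. This gives the following result for correlated shocks.

**Corollary 4.1** *In the Roy model, let the shocks be jointly normal, with equal variances and correlation in $[0,1)$. Let $\omega$ be the standard deviation of $\varepsilon_1-\varepsilon_0$. The model is safe if $G\le0.3\,\omega$. It is not safe if $G\ge1.6\,\omega$.*

The scale of the threshold is therefore the uncertainty that subjects face about their own gain. I have not determined the exact constant between 0.3 and 1.6.

## 5 Testability with Kitagawa's inequalities alone

Condition (2.2) requires a specified set of forecasts. In a safe model it is sufficient for CD, but it need not be necessary. This section asks when CD is *equivalent* to WMC.

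For $\Gamma>1$, let $\kappa(u)=u/(u+\Gamma(1-u))$. This is the probability whose odds are those of $u$ divided by $\Gamma$.

**Assumption 5.1** (Bounded odds) *If $P(F)>0$, then for each $d$ and each set $A$, almost surely,*
$$P(Y_d\in A\,|\,Y_{1-d},C)\ge\kappa\big(P(Y_d\in A\,|\,F)\big).$$

Applying this to $A^c$ gives the corresponding upper bound. The assumption holds in any model with independent shocks that satisfies (3.2), since both probabilities are then averages of forecasts. It does not itself require independent shocks.

Let $z>0$ solve $z+z^2=1-1/\Gamma$, and define
$$M(\Gamma)=\max\left\{\Gamma-1+\frac1\Gamma,\ \ \Gamma^2(1-z)^3(1+z)\right\}.$$
The first term is the larger one when $\Gamma\le5$ (Lemma A.3).

**Theorem 5.1** *Let $R=P(C)/P(F)$.*

1. *If Assumption 5.1 holds and $R\ge M(\Gamma)$, then CD is equivalent to WMC.*
2. *For any shares of the four types with $1<R<M(\Gamma)$, some DGP with a binary outcome satisfies Assumption 5.1 and WMC, but not CD.*
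3. *For any shares with $1<R<\Gamma^2$, some DGP with a binary outcome satisfies Assumption 5.1 and WMC, but not MC.*

The share of defiers is at most $\bar p=\min\{P(D=1|Z=0),P(D=0|Z=1)\}$. Suppose that Assumption 5.1 holds with $\Gamma\le5$, and that
$$FS\ge\bar p\,\frac{(\Gamma-1)^2}{\Gamma}.\tag{5.1}$$
Then any consistent test of Kitagawa's inequalities is a consistent test of CD. By the second point of the theorem, no weaker condition on the two treatment rates would do.

When the first stage is weak, (5.1) allows $\Gamma-1$ of order $\sqrt{FS/\bar p}$. An argument through MC allows at most order $FS/\bar p$. In Angrist & Evans (1998), the treatment rates are about 0.372 and 0.432. Condition (5.1) then holds up to $\Gamma\approx1.49$, while MC can fail from $\Gamma\approx1.08$. Both values are demanding, and I do not claim that Assumption 5.1 holds with them in that application.

## 6 Who are the comvivors in a safe model?

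The safe models above do not deliver CD by way of MC. Even a little foresight about each outcome allows MC to fail.

**Proposition 6.1** *Suppose that $\mathcal X$ contains $\{x_0,x_0'\}\times\{x_1,x_1'\}$, with $H^d_{x_d}\ne H^d_{x'_d}$ for both $d$. Suppose that shocks are independent, or that $H_x$ is the law of $x+(\varepsilon_0,\varepsilon_1)$. Then some DGP in the model passes the test and violates MC.*

Consider 3,000 subjects with a binary outcome and independent shocks. Their success probabilities without and with treatment are $(0.30,0.32)$ for 1,000 compliers, $(0.68,0.70)$ for another 1,000 compliers, and $(0.30,0.70)$ for 1,000 defiers. By (2.1), $f_0(\{1\})=0.68$ and $f_1(\{1\})=0.32$. All these numbers lie in $[0.3,0.7]$, so CD holds by Corollary 3.1. The table gives one choice of comvivors.

| $(Y_0,Y_1)$ | (0,0) | (0,1) | (1,0) | (1,1) |
|---|---|---|---|---|
| Defiers | 210 | 490 | 90 | 210 |
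| Compliers | 572 | 448 | 408 | 572 |
| Compliers who offset defiers | 252 | 448 | 48 | 252 |
| Comvivors | 320 | 0 | 360 | 320 |

MC fails in the second column. The Wald ratio is $-0.36$, and it is the true average effect among half of the compliers. Yet every subject expects to gain from the treatment.

No subgroup selected before the shocks are realized has a negative average effect here. Comvivors must therefore be selected on their luck. Poirier & Słoczyński (2026) exclude subpopulations selected on outcomes, because a policy cannot target them. The example shows that CD can be guaranteed even though every population of comvivors is of this kind.

## 7 Concluding comments

In a safe model, data that are compatible with the absence of defiers establish CD, however many defiers there are. This gives CD a structural foundation that does not pass through MC, and that rests on subjects' information rather than on their choice rule. The bound on that information is a maintained assumption. The results concern population distributions, and I have not developed a sample test of (2.2).

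The results also qualify what CD delivers. A fixed amount of noise can produce comvivors, so their existence does not show that IV measures the effect for any group that could be recognized in advance.

## A Proofs

For sets $A$ and $B$, define the slack
$$S(A,B)=P(Y_0\in A,Y_1\in B,C)-P(Y_0\in A,F)-P(Y_1\in B,F)+P(F).$$
The first lemma is the Kellerer-Strassen theorem applied to CD. I recall its proof.

**Lemma A.1** *CD holds if and only if $S(A,B)\ge0$ for all $A,B$.*

**Proof of Lemma A.1:**

Let $c=P((Y_0,Y_1)\in\cdot\,,C)$, with marginals $c_d$, and let $a_d=P(Y_d\in\cdot\,,F)$. Under CD,
$$c(A\times B)\ge g(A\times B)\ge a_0(A)+a_1(B)-P(F).$$

Conversely, suppose $S\ge0$. Taking one set to be the whole space gives $a_d\le c_d$. The pairs of marginal densities of the measures $kc$, with $0\le k\le1$, form a convex and weakly compact subset of $L^2(c_0)\times L^2(c_1)$. If CD failed, separation would give functions $u(y_0)$ and $v(y_1)$ with $\int u\,da_0-\int v\,da_1>\int(u-v)_+dc$. But
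$$\int(u-v)_+dc=\int_{\mathbb R}c(u>r,v\le r)\,dr\ge\int_{\mathbb R}\big[a_0(u>r)-a_1(v>r)\big]dr=\int u\,da_0-\int v\,da_1.$$
QED.

Given $A$ and $B$, write $s(x)=H^0_{x_0}(A)$ and $t(x)=H^1_{x_1}(B)$. Let $h_{11}(x)$, $h_{10}(x)$, $h_{01}(x)$ and $h_{00}(x)$ be the probabilities under $H_x$ of $A\times B$, $A\times B^c$, $A^c\times B$ and $A^c\times B^c$.

For a DGP that passes the test, let $\mu^C=P(X\in\cdot\,,C)$, $\mu^F=P(X\in\cdot\,,F)$ and $\mu^V=FS\cdot\nu$. Then
$$S(A,B)=\int h_{11}\,d\mu^C-\int(s+t-1)\,d\mu^F,$$
and (2.1) and (2.2) give
$$\int H^d_{x_d}\,d\mu^C=\int H^d_{x_d}\,d(\mu^F+\mu^V),\qquad d=0,1.\tag{A.1}$$
With identified mixtures, it follows that the $x_d$-marginals satisfy
$$\mu^C_d=\mu^F_d+\mu^V_d,\qquad d=0,1.\tag{A.2}$$

**Lemma A.2** *Under (A.2), one can write $\mu^C=\gamma^{FF}+\gamma^{FV}+\gamma^{VF}+\gamma^{VV}$, where:*

1. *for $T\in\{F,V\}$, the $x_0$-marginal of $\gamma^{TF}+\gamma^{TV}$ is $\mu_0^T$, and the $x_1$-marginal of $\gamma^{FT}+\gamma^{VT}$ is $\mu^T_1$;*
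2. *$\gamma^{FV}$ and $\gamma^{VF}$ have the same mass $m$;*
3. *for all $A$ and $B$,*
$$S(A,B)=m-\int h_{10}\,d\gamma^{FV}-\int h_{01}\,d\gamma^{VF}+\int h_{00}\,d\gamma^{FF}+\int h_{11}\,d\gamma^{VV}.\tag{A.3}$$

**Proof of Lemma A.2:**

Let $\alpha^T_d=d\mu^T_d/d\mu^C_d$, so that $\alpha^F_d+\alpha_d^V=1$. Define
$$\gamma^{TT'}(dx)=\alpha^T_0(x_0)\,\alpha^{T'}_1(x_1)\,\mu^C(dx).$$
This gives the first point. The second follows because $\mu^F_0$ and $\mu_1^F$ have the same mass. By these two points,
$$\int(s+t-1)\,d\mu^F=\int(s+t-1)\,d\gamma^{FF}+\int s\,d\gamma^{FV}+\int t\,d\gamma^{VF}-m.$$
Subtract this from $\int h_{11}d\mu^C$. Then use $h_{11}-s-t+1=h_{00}$, $s-h_{11}=h_{10}$ and $t-h_{11}=h_{01}$.

QED.

**Proof of Lemma 2.1:**

If a DGP in the model has no defiers and generates the data, take $\nu$ to be its distribution of $X$ among compliers.

Conversely, suppose (2.2) holds. Build a DGP in which the measures of $X$ among always takers, never takers and compliers are $P(X\in\cdot\,,D_0=1)$, $P(X\in\cdot\,,D_1=0)$ and $FS\cdot\nu$. Their masses sum to one. This DGP reproduces $P(Y\in\cdot\,,D=d|Z=1-d)$ and $FS\cdot f_d$ for both $d$, so it reproduces the data.

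QED.

**Proof of Theorem 3.1:**

Replacing $B$ by $B^c$ shows that no two forecasts are opposed if and only if
$$h_{10}(x)+h_{01}(x')\le1\quad\text{for all }x,x',A,B.\tag{A.4}$$

*Necessity.* Suppose (A.4) fails at some $x,x',A,B$. Put compliers of mass $1/3$ at each of $x$ and $x'$, and defiers of mass $1/3$ at $(x_0,x_1')$. The data pass the test, with $\nu$ the point mass at $(x_0',x_1)$. But
$$3S(A,B)=h_{11}(x)+h_{11}(x')-s(x)-t(x')+1=1-h_{10}(x)-h_{01}(x')<0.$$
So CD fails.

*Sufficiency with identified mixtures.* By (A.4), the first three terms of (A.3) have a nonnegative sum. The last two are nonnegative. Lemma A.1 gives CD.

*Sufficiency with independent shocks.* Fix $A$ and $B$. Let $s_-,s_+$ and $t_-,t_+$ be the infima and suprema of $s$ and $t$. Replace each $x$ by a random point of $\{s_-,s_+\}\times\{t_-,t_+\}$, whose coordinates are independent with means $s(x)$ and $t(x)$.

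This turns $\mu^C,\mu^F,\mu^V$ into measures on at most four points. It preserves the integrals of $1$, $s$, $t$ and $st$, so it preserves $S(A,B)$. A measure on at most two real numbers is determined by its mass and first moment. Hence (A.1) implies (A.2) for the new measures.

Apply Lemma A.2 to them, with independent Bernoulli outcomes. It gives
$$S(A,B)\ge m\,\big[1-s_+(1-t_-)-(1-s_-)t_+\big].$$
As the model is rectangular, $s_+(1-t_-)=\sup h_{10}$ and $(1-s_-)t_+=\sup h_{01}$. The bracket is nonnegative by (A.4), and Lemma A.1 gives CD.

QED.

**Proof of Corollary 3.1:**

Let $u=Q(A)$ and $v=Q'(A^c)$, so that $uv\le\Gamma(1-u)(1-v)$. I claim that $u^2+v^2\le1$ if $\Gamma\le3+2\sqrt2$.

If $u=1$ then $v=0$, and conversely, so assume $u,v\in(0,1)$. On the circle $u^2+v^2=1$, with $w=u+v\in(1,\sqrt2]$,
$$\frac{uv}{(1-u)(1-v)}=\frac{w^2-1}{(w-1)^2}=\frac{w+1}{w-1}\ge3+2\sqrt2.$$
The left side is strictly increasing in $u$ and $v$, so it exceeds $3+2\sqrt2$ outside the circle. This proves the claim.

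Hence $s(x)^2+(1-s(x'))^2\le1$, and likewise for $t$. By the Cauchy-Schwarz inequality,
$$s(x)t(x)+(1-s(x'))(1-t(x'))\le1.$$
No two forecasts are opposed, and Theorem 3.1 applies.

If $\Gamma>3+2\sqrt2$, let $h=\sqrt\Gamma/(1+\sqrt\Gamma)>2^{-1/2}$. The binary model with success probabilities in $[1-h,h]$ satisfies (3.2). Its forecasts $(h,h)$ and $(1-h,1-h)$ are opposed, since $2h^2>1$.

QED.

**Proof of Corollary 3.2:**

After rescaling, and reflecting $Y_1$ if needed, assume that $\sigma_0=\sigma_1=1$ and $\rho\ge0$. Mixtures are identified, so Theorem 3.1 applies. I use two published results.

- Borell's inequality (Borell 1985; see also Mossel & Neeman 2015). If $P(\varepsilon_0\in A)=\Phi(u)$ and $P(\varepsilon_1\in B)=\Phi(v)$, then $P(\varepsilon_0\in A,\varepsilon_1\in B)\le\Phi_\rho(u,v)$.
- Ehrhard's inequality (Ehrhard 1983). For a Gaussian measure $N$, the map $K\mapsto\Phi^{-1}(N(K))$ is concave under Minkowski combinations of convex sets. Applied to quadrants, it shows that $\Psi=\Phi^{-1}\circ\Phi_\rho$ is concave on $\mathbb R^2$.

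Suppose $\Phi_\rho(L_0/2,L_1/2)\le1/2$, and take $x,x'\in\mathcal X$. If one of $A,A^c,B,B^c$ is Lebesgue null, a term of (3.1) vanishes, so (3.1) fails.

Otherwise write $s(x)=\Phi(u)$ and $t(x)=\Phi(v)$. The Neyman-Pearson lemma gives $1-s(x')\le\Phi(L_0-u)$ and $1-t(x')\le\Phi(L_1-v)$. By Borell's inequality, the left side of (3.1) is at most
$$\Phi_\rho(u,v)+\Phi_\rho(L_0-u,L_1-v).$$
This is at most one, because
$$\Psi(u,v)+\Psi(L_0-u,L_1-v)\le2\Psi(L_0/2,L_1/2)\le0.$$

Conversely, center both intervals at zero. Take $x'=-x=(L_0/2,L_1/2)$ and $A=B=(-\infty,0]$. The left side of (3.1) is then $2\Phi_\rho(L_0/2,L_1/2)$.

QED.

**Proof of Theorem 4.1:**

Shift $Y_1$ so that $\tau=0$. Shrinking $\mathcal X$ preserves safety, and $\mathcal X$ contains $[0,G/2]^2$. This proves the second point.

For the first point, consider a DGP that passes the test. Mixtures are identified, so Lemma A.2 applies. If $G=0$, all the measures lie on the diagonal. Then (A.2) gives $\mu^F\le\mu^C$, and MC holds. Assume from now on that $G>0$, and fix $A$ and $B$.

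*Step 1: cells.* Let $\ell(x)=(x_0+x_1)/2$. On $\mathcal X$, $|x_d-\ell(x)|\le G/4$. For each integer $j$, define
$$I_j=\{x\in\mathcal X:jG<\ell(x)\le(j+1)G\},\qquad Q_j=\big[(j-\tfrac14)G,\,(j+\tfrac54)G\big]^2.$$
Then $I_j\subseteq Q_j$. The functions $s,t,h_{11},\dots,h_{00}$ are defined on all of $\mathbb R^2$. Let
$$p_j=\sup_{Q_j}h_{10},\qquad q_j=\sup_{Q_j}h_{01},\qquad e_j=\inf_{Q_j}h_{00}+\inf_{Q_j}h_{11}.$$

The set $Q_j\cup Q_{j+1}$ lies in a square of side $5G/2$. By Theorem 3.1 and translation invariance, no two forecasts in that square are opposed. Hence
$$p_i+q_k\le1\quad\text{if }|i-k|\le1.\tag{A.5}$$

Let $s_\pm$ and $t_\pm$ be the suprema and infima of $s$ and $t$ on $Q_j$. Independence gives
$$p_j+q_j+e_j=s_+(1-t_-)+(1-s_-)t_++(1-s_+)(1-t_+)+s_-t_-.$$
The right side equals $1+(s_+-s_-)(t_+-t_-)\ge1$. Combined with (A.5), this yields $q_{j\pm1}\le1-p_j\le q_j+e_j$.

Start from (A.5) at the neighbor of $i$ in the direction of $k$, and iterate. For all $i$ and $k$,
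$$p_i+q_k\le1+\sum_{j\text{ strictly between }i\text{ and }k}e_j.\tag{A.6}$$

*Step 2: each cell holds enough intermediaries.* Let $J_j=\bigcup_{i\le j}I_i$, $a_j=\gamma^{FV}(J_j)$ and $b_j=\gamma^{VF}(J_j)$. By the first point of Lemma A.2, and because $x_1\le x_0+G/2$ under $\mu^F$,
$$(\gamma^{FF}+\gamma^{FV})(J_{j-1})\le\mu^F\big(x_0\le jG+\tfrac G4\big)\le\mu^F\big(x_1\le jG+\tfrac{3G}4\big)\le(\gamma^{FF}+\gamma^{VF})(J_j).$$
Hence $\gamma^{FF}(I_j)\ge a_{j-1}-b_j$. Exchanging the coordinates gives $\gamma^{FF}(I_j)\ge b_{j-1}-a_j$.

The measure $\mu^V$ also lies on $\mathcal X$, so the same argument gives both bounds for $\gamma^{VV}$. Therefore
$$\min\{\gamma^{FF}(I_j),\gamma^{VV}(I_j)\}\ge N_j:=\max\{a_{j-1}-b_j,\ b_{j-1}-a_j,\ 0\}.\tag{A.7}$$

*Step 3: pairing.* For $w\in(0,m)$, let $i(w)=\min\{j:a_j\ge w\}$ and $k(w)=\min\{j:b_j\ge w\}$.

An integer $j$ lies strictly between $i(w)$ and $k(w)$ if and only if $b_j<w\le a_{j-1}$ or $a_j<w\le b_{j-1}$. At most one of these two intervals is nonempty. So the set of such $w$ has length $N_j$. By (A.6) and (A.7),
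$$\begin{aligned}\int h_{10}\,d\gamma^{FV}+\int h_{01}\,d\gamma^{VF}&\le\int_0^m\big(p_{i(w)}+q_{k(w)}\big)\,dw\\&\le m+\sum_jN_je_j\\&\le m+\int h_{00}\,d\gamma^{FF}+\int h_{11}\,d\gamma^{VV}.\end{aligned}$$
By (A.3), $S(A,B)\ge0$. Lemma A.1 gives CD.

QED.

**Proof of Corollary 4.1:**

We may take the shocks to be centered. They have the law of $(\xi+\eta_0,\xi+\eta_1)$, where $\xi,\eta_0,\eta_1$ are independent normal variables and each $\eta_d$ has standard deviation $\omega/\sqrt2$.

Replace $X$ by $X+(\xi,\xi)$, and convolve $\nu$ in the same way. This leaves expected gains and the law of $(Y_0,Y_1,D_0,D_1)$ unchanged. The result is a DGP that passes the test in the Roy model with shocks $\eta_0,\eta_1$. If $G\le0.3\,\omega$, then $5G/2<1.08\,\omega/\sqrt2$. Since $\Phi(0.54)^2<1/2$, Corollary 3.2 and Theorem 4.1 give CD.

For the second claim, let $U=\max(\varepsilon_0,\varepsilon_1)$, so that $E(U)=\omega/\sqrt{2\pi}<0.4\,\omega$. By Ehrhard's inequality, $\theta(r)=\Phi^{-1}(P(U\le r))$ is concave. As $\theta(U)$ is standard normal, Jensen's inequality gives $\theta(E(U))\ge0$.

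If $G\ge1.6\,\omega$, it follows that $P(U\le G/4)>1/2$. By Corollary 3.2, a square of side $G/2$ is then not safe under the original shocks. The Roy model contains such a square, so it is not safe either.

QED.

The proof of Theorem 5.1 relies on the following lemma.

**Lemma A.3** *Let $\psi(a)=(1+\Gamma a)/(1+a)$ and $\Xi(a,b)=\psi(a)\psi(b)(1-ab)$. The maximum of $\Xi$ on $[0,\Gamma-1]^2$ is $M(\Gamma)$. If $\Gamma\le5$, it equals $M_1:=\Gamma-1+1/\Gamma$.*

**Proof of Lemma A.3:**

The function $\psi$ is increasing, and $\psi(\Gamma-1)=M_1$. We have $\Xi(a,0)=\psi(a)$ and
$$\Xi(\Gamma-1,b)=M_1\,\frac{1+b-\Gamma(\Gamma-1)b^2}{1+b}.$$
By symmetry, the maximum on the boundary is $M_1$.

An interior maximizer has $ab<1$. Its first-order conditions give
$$\frac{(\Gamma-1)a}{(1+a)(1+\Gamma a)}=\frac{ab}{1-ab}=\frac{(\Gamma-1)b}{(1+b)(1+\Gamma b)}.$$
So $1/a+\Gamma a=1/b+\Gamma b$, which means that $\Gamma ab=1$ or $a=b$.

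If $\Gamma ab=1$, then $\Xi=\Gamma-1<M_1$. If $a=b$, the condition reduces to $a=z$, which lies in $(0,\Gamma-1)$. Since $1+\Gamma z=\Gamma(1-z^2)$, we get $\Xi(z,z)=\Gamma^2(1-z)^3(1+z)$.

Finally, substituting $1/\Gamma=1-z-z^2$ gives
$$M_1-\Xi(z,z)=\Gamma^2z^3(1-3z^2-z^3).$$
If $\Gamma\le5$, then $z<0.53$, and this is positive.

QED.

**Proof of Theorem 5.1:**

*Proof of 1.* CD always implies WMC, and both hold if $P(F)=0$. Assume WMC and $P(F)>0$. Fix $A$ and $B$, and let
$$u=P(Y_0\in A|F),\qquad v=P(Y_1\in B|F),\qquad c=P(Y_0\in A,Y_1\in B|C).$$
By Lemma A.1, it suffices to show that $Rc\ge u+v-1$. Conditioning on $Y_0$ and using Assumption 5.1 gives $c\ge P(Y_0\in A|C)\,\kappa(v)$.

Suppose $u\le1/\Gamma$. WMC gives $R\,P(Y_0\in A|C)\ge u$. Moreover $\kappa(v)\ge1-\Gamma(1-v)$. Hence
$$Rc\ge u-u\Gamma(1-v)\ge u+v-1.$$
The case $v\le1/\Gamma$ is symmetric.

Otherwise, $a=(1-u)/u$ and $b=(1-v)/v$ lie in $[0,\Gamma-1]$. Assumption 5.1 gives
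$$c\ge\kappa(u)\kappa(v)=\frac1{(1+\Gamma a)(1+\Gamma b)}.$$
Also,
$$u+v-1=\frac{1-ab}{(1+a)(1+b)}=\Xi(a,b)\,\kappa(u)\kappa(v).\tag{A.8}$$
By Lemma A.3, this is at most $M(\Gamma)\,c\le Rc$.

*Proof of 2.* Given $a,b\ge0$, let $u=1/(1+a)$ and $v=1/(1+b)$. Let $Y_0$ and $Y_1$ be binary and independent within each type. Give compliers the success probabilities $\kappa(u),\kappa(v)$, and all other types $u,v$.

Assumption 5.1 holds. Since $u/\kappa(u)=\psi(a)\ge1$, WMC holds if $\psi(a)\le R$ and $\psi(b)\le R$. By (A.8) with $A=B=\{1\}$, CD fails if $\Xi(a,b)>R$.

If $R\ge M_1$, take a maximizer in Lemma A.3. If $R<M_1$, choose $a\in(0,\Gamma-1)$ with $\psi(a)=R$. Then $\Xi(a,0)=R$, and the derivative of $\log\Xi(a,b)$ at $b=0$ is $\Gamma-1-a>0$. Any small enough $b>0$ meets all three requirements.

*Proof of 3.* Use the same construction, with $a=b$ chosen so that $\sqrt R<\psi(a)<\min(R,\Gamma)$. WMC holds. In the cell $(Y_0,Y_1)=(1,1)$, the ratio of defiers to compliers is $\psi(a)^2/R>1$.

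QED.

**Proof of Proposition 6.1:**

Let $\Delta=H_{(x_0,x_1)}+H_{(x_0',x_1')}-H_{(x_0,x_1')}-H_{(x_0',x_1)}$. With independent shocks,
$$\Delta=(H^0_{x_0}-H^0_{x'_0})\otimes(H^1_{x_1}-H^1_{x'_1})\neq0.$$
With additive shocks, the Fourier transform of $\Delta$ is
$$(e^{iax_0}-e^{iax_0'})(e^{ibx_1}-e^{ibx_1'})\,E\big(e^{i(a\varepsilon_0+b\varepsilon_1)}\big),$$
which is nonzero for small nonzero $a$ and $b$. In both cases $\Delta$ is nonzero and has total mass zero. So $\Delta(K)<0$ for some set $K$.

Up to normalization, put compliers of mass $1+\delta$ at $(x_0,x_1)$ and of mass $1$ at $(x_0',x_1')$. Put defiers of mass $1$ at each of the other two corners. The data pass the test, with $\nu$ the point mass at $(x_0,x_1)$. On $K$, the mass of compliers minus that of defiers is at most $\Delta(K)+\delta$, which is negative for small $\delta>0$.

QED.
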